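# Exact duality and stable solvability for a class of systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of two variational inequalities in reflexive Banach spaces, to which Naniewicz applied a dual method. We determine all bounded coupling operators and closed convex constraint sets for which the dual problem is equivalent to the system, whatever the remaining data. We then fix the convex potentials, an admissible load and a bounded continuous constitutive operator. For these data we give a necessary and sufficient condition for solvability under every bounded continuous perturbation of class $(S)_+$ that makes the problem coercive.

**1. Introduction.** System (3.1) below describes a solid whose displacements and stresses obey separate constraints. Naniewicz [17] eliminated the displacement and proved that the resulting dual problem is equivalent to the system when the coupling operator $L$ is bounded below ([17], Theorem 3.4). He derived from this a solvability criterion and an existence theorem for operators of pseudo-monotone type ([17], Theorems 5.1 and 5.2).

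Such an equivalence amounts to a subdifferential chain rule. For given potentials it follows from interiority or closedness conditions [2], [3], [18], and converses to conditions of interiority and recession type are found in [11] and [1]. The existence theory goes back to [4], [7]; see also [15]. Among recent results for systems, [8] dispenses with the inf-sup condition under weak semicontinuity or monotonicity assumptions, while [12] assumes strong monotonicity and the inf-sup condition. These existence theorems give sufficient conditions.

We give necessary and sufficient conditions for both questions. Theorem 3.2 replaces the lower bound on $L$ by the exact condition for prescribed closed convex constraint sets. Theorem 5.2 concerns one fixed system, with arbitrary $L$ and arbitrary convex potentials. It characterizes solvability under perturbations of class $(S)_+$ by two properties: a certain monotone mapping is maximal, and the dual operator has no *negative branch*. Most of the work goes into the necessity of the second property, since the constraints and the potentials may not be altered. For a scalar continuum model the criterion reduces to the monotonicity of a mapping in $\mathbb R^d$.

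In the existence theorem the constitutive operator is bounded and everywhere defined. Sufficiency is proved for convex-valued mappings with strongly-weakly closed graph, and necessity for single-valued continuous ones. The unbounded operators allowed in [17], Theorem 5.2, are not treated. We use the continuation theorem of [6], [16], and Klee's idea of removing fixed points by a shift along a closed ray [13], [10].

**2. Notations.** We assume the following throughout.

(A.1) $V$ and $Y$ are real reflexive Banach spaces. The pairings are written $\langle\cdot,\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence.

(A.2) $L\colon V\to Y$ is linear and continuous. No lower bound is required.

(A.3) $A\colon Y^*\to2^Y$ is a multivalued mapping, and $f\in V^*$.

(A.4) $\varphi\colon V\to(-\infty,\infty]$ and $\psi\colon Y^*\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, with effective domains $D(\varphi)$ and $D(\psi)$.

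Put

$$\alpha(\eta)=\varphi^*(f-L^*\eta),\qquad h=\psi+\alpha,\qquad M\sigma=\partial\psi(\sigma)-L\,\partial\varphi^*(f-L^*\sigma).$$

Then $M\subset\partial\psi+\partial\alpha\subset\partial h$. The classical chain rule ([18], Theorem 2.8.3) states that

$$f\in\operatorname{int}\big(D(\varphi^*)+L^*D(\psi)\big)\quad\Longrightarrow\quad M=\partial h.\tag{2.1}$$

By the minimax theorem we mean the exchange of $\min$ and $\sup$ for a function which is affine and weakly continuous on a weakly compact convex set in the first variable, and concave in the second.

By Troyanski's renorming theorem [9] we may suppose that $Y$ and $Y^*$ are locally uniformly convex. Our results do not depend on this choice of norm. The duality mapping $J\colon Y^*\to Y$ is then continuous and strictly monotone. Moreover, $\eta_n\rightharpoonup\eta$ and $\|\eta_n\|\to\|\eta\|$ imply $\eta_n\to\eta$. For $\eta\ne0$ we write $\nu(\eta)=J\eta/\|\eta\|$.

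A weakly convergent sequence is called *escaping* if it has no norm convergent subsequence. An operator $B\colon Y^*\to Y$ is of *class* $(S)_+$ if

$$\liminf\langle\sigma_n-\sigma,B\sigma_n\rangle>0\quad\text{for every escaping sequence }\sigma_n\rightharpoonup\sigma.$$

This is equivalent to the usual definition. If $\sigma_n\rightharpoonup\sigma$ is escaping, $\{\rho_n\}$ is relatively compact and $\rho_n\neq\sigma_n$, then

$$\liminf\langle\sigma_n-\sigma,\nu(\sigma_n-\rho_n)\rangle\ge\liminf\big(\|\sigma_n-\rho_n\|-\|\sigma-\rho_n\|\big)>0.\tag{2.2}$$

A mapping is *bounded* if it takes bounded sets into bounded sets.

**3. The primal problem and the dual problems.** Problem (P) is to find $(u,\sigma)\in V\times Y^*$ and $y\in A\sigma$ such that

$$\begin{aligned}&\langle L^*\sigma-f,v-u\rangle+\varphi(v)-\varphi(u)\ge0,&&\forall v\in V,\\&\langle\eta-\sigma,y-Lu\rangle+\psi(\eta)-\psi(\sigma)\ge0,&&\forall\eta\in Y^*,\end{aligned}\tag{3.1}$$

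with $u\in D(\varphi)$ and $\sigma\in D(\psi)$. Since $\partial\varphi^*=(\partial\varphi)^{-1}$, an element $\sigma$ is the second component of a solution if and only if $0\in A\sigma+M\sigma$.

The dual problem of [17] is

$$\partial\varphi^*(f-L^*\sigma)\ne\emptyset,\qquad0\in A\sigma+\partial\psi(\sigma)+\partial\alpha(\sigma).\tag{P*}$$

We shall also use the single variational inequality

$$0\in A\sigma+\partial h(\sigma).\tag{P°}$$

The second component of a solution of (P) solves (P\*), and a solution of (P\*) solves (P°).

DEFINITION 3.1. A dual problem is *exact* if each of its solutions is the second component of a solution of (P).

Let $K\subset V$ and $\Sigma\subset Y^*$ be non-empty closed convex sets. For $\sigma\in\Sigma$ put

$$\Sigma_\sigma=\{\eta\in\Sigma:\|\eta-\sigma\|\le1\},\qquad s_\sigma(v)=\sup_{\eta\in\Sigma_\sigma}\langle\eta-\sigma,Lv\rangle\ge0.$$

THEOREM 3.2. *Fix $L,K,\Sigma$, and consider all data $A,f,\varphi,\psi$ with $D(\varphi)=K$ and $D(\psi)=\Sigma$.*

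(a) *Problem* (P\*) *is exact for all these data if and only if at least one of the following conditions holds:*

$$\exists c>0\quad\forall v\in K\qquad\|v\|\le c(1+\|Lv\|),\tag{3.2}$$

$$\langle\eta-\eta',L(v-v')\rangle=0\qquad\forall\eta,\eta'\in\Sigma,\quad\forall v,v'\in K.\tag{3.3}$$

*Under* (3.2) *it is exact for every $\psi$ and every $\varphi$ with $D(\varphi)\subset K$.*

(b) *Problem* (P°) *is exact for all these data if and only if*

$$\forall\sigma\in\Sigma\quad\exists c>0\quad\forall v\in K\qquad\|v\|\le c(1+s_\sigma(v)).\tag{3.4}$$

*In either case, if the condition fails, there are data with $A$ continuous and strictly monotone for which the dual problem has a solution and* (P) *has none.*

Proof. *Sufficiency.* Assume (3.4), $D(\varphi)\subset K$ and $D(\psi)=\Sigma$, and let $\sigma\in D(h)$. For $\|v^*\|\le1/c$ the minimax theorem gives

$$\min_{\eta\in\Sigma_\sigma}\sup_{v\in K}\langle v^*-L^*(\eta-\sigma),v\rangle=\sup_{v\in K}\big(\langle v^*,v\rangle-s_\sigma(v)\big)\le1.$$

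Thus $v^*=b+L^*(\eta-\sigma)$ with $\eta\in\Sigma$ and $\sup_Kb\le1$. As $\varphi^*(f-L^*\sigma+b)\le\alpha(\sigma)+1$, we get $f+v^*\in D(\varphi^*)+L^*\Sigma$. By (2.1), $M=\partial h$, so (P°) is exact.

Condition (3.2) is (3.4) for $\Sigma=Y^*$. Applying the above with $\psi=0$, we obtain $\partial\alpha=-L\,\partial\varphi^*(f-L^*\cdot)$. Hence $M=\partial\psi+\partial\alpha$ for every $\psi$, and (P\*) is exact.

Assume (3.3). Let $\sigma$ solve (P\*), and take $u\in\partial\varphi^*(f-L^*\sigma)\subset K$. For $\eta\in\Sigma$ the function $\langle\eta-\sigma,L\cdot\rangle$ is constant on $K$, so $\alpha(\eta)=\alpha(\sigma)-\langle\eta-\sigma,Lu\rangle$. Consequently $\partial h(\sigma)=\partial\psi(\sigma)-Lu$, and $(u,\sigma)$ solves (P).

*Necessity.* In case (a), suppose that both conditions fail. Choose $\sigma,\bar\eta\in\Sigma$ and $v_0,\bar v\in K$ with $\langle\bar\eta-\sigma,L(\bar v-v_0)\rangle>0$, and put $s(v)=\|Lv\|$. In case (b), choose $\sigma$ at which (3.4) fails and any $v_0\in K$, and put $s=s_\sigma$.

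In both cases the set of vectors $(x-v_0)/(1+s(x))$, $x\in K$, is unbounded. By the uniform boundedness principle there are $g\in V^*$ and $x_n\in K$ with $\langle g,x_n-v_0\rangle\ge n^2(1+s(x_n))$. The points

$$v_n=v_0+\frac{x_n-v_0}{n(1+s(x_n))}\in K$$

satisfy $\langle g,v_n\rangle\to\infty$. In case (a), $Lv_n\to Lv_0$. In case (b), $\limsup\langle\eta-\sigma,Lv_n-Lv_0\rangle\le0$ for every $\eta\in\Sigma$.

Take $\psi=\operatorname{ind}_\Sigma$, $f=L^*\sigma$ and $A\eta=Lv_0+J(\eta-\sigma)$. Let $\varphi=\infty$ outside $K$, and for $v\in K$ let

$$\varphi(v)=\begin{cases}\big(\varepsilon e^{-\langle g,v\rangle}-\langle\bar\eta-\sigma,L(v-v_0)\rangle\big)_+&\text{in case (a)},\\e^{-\langle g,v\rangle}&\text{in case (b)},\end{cases}$$

where $\varepsilon>0$ is so small that $\varphi(\bar v)=0$ in case (a). Then $\varphi\ge0$ and $\varphi(v_n)\to0$. Hence $\alpha(\sigma)=0$ and

$$\alpha(\eta)\ge\limsup\langle\sigma-\eta,Lv_n\rangle\ge\langle\sigma-\eta,Lv_0\rangle,$$

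for all $\eta\in Y^*$ in case (a), and for all $\eta\in\Sigma$ in case (b). In case (a) we also have $\bar v\in\partial\varphi^*(0)$. Thus $\sigma$ solves the respective dual problem. By strict monotonicity it is the only solution of (P°).

A solution of (P) would therefore be a pair $(u,\sigma)$ with $\varphi(u)=0$ and $Lu-Lv_0\in\partial\psi(\sigma)$. In case (b), $\varphi$ has no zero. In case (a), the first relation gives $\langle\bar\eta-\sigma,Lu-Lv_0\rangle>0$, which contradicts the second. ■

Remark 3.3. For $K=V$, condition (3.2) says that $L$ is bounded below. Thus Theorem 3.2 contains Theorems 3.4 and 5.1 of [17]. For smaller $K$ the operator $L$ may have a kernel and a non-closed range.

**4. Negative branches.** From now on the load is *admissible*, that is, $D(h)\ne\emptyset$. This is necessary for the solvability of (P). For a mapping $T\colon Y^*\to2^Y$ we introduce the hypothesis

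(A.5) $T$ is bounded and has non-empty closed convex values; if $\sigma_n\to\sigma$, $y_n\in T\sigma_n$ and $y_n\rightharpoonup y$, then $y\in T\sigma$.

We call $T$ *coercive* if there is $\eta_0\in D(h)$ such that

$$\langle\sigma-\eta_0,y\rangle+h(\sigma)>h(\eta_0)\quad\text{for all }y\in T\sigma\text{ and all sufficiently large }\|\sigma\|.\tag{4.1}$$

DEFINITION 4.1. A *branch* is a bounded subset $\Gamma$ of $Y^*$ which, in the norm topology, is closed, connected, locally compact and not compact. It is a *negative branch of* $A+\partial h$ if there is a bounded selection $w(\sigma)\in A\sigma+\partial h(\sigma)$, $\sigma\in\Gamma$, such that

$$\limsup\langle\sigma_n-\sigma,w(\sigma_n)\rangle<0\quad\text{for every escaping sequence }\sigma_n\rightharpoonup\sigma\text{ in }\Gamma.$$

The selection need not be continuous. Every branch contains an escaping sequence.

LEMMA 4.2. *Let $T$ be coercive and satisfy* (A.5), *and let $0\notin\operatorname{Range}(T+\partial h)$. Then there are a branch $\Gamma$ and a bounded selection $w$ of $T+\partial h$ on $\Gamma$ such that*

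$$\limsup\langle\sigma_n-\sigma,w(\sigma_n)\rangle\le0$$

*for every escaping sequence $\sigma_n\rightharpoonup\sigma$ in $\Gamma$.*

Proof. After a translation, $\eta_0=0$. Let (4.1) hold for $\|\sigma\|\ge R>0$, and let $\pi$ be the radial retraction onto the ball of radius $R$. By the convexity of $h$, the mapping $T\circ\pi$ also satisfies (4.1) for $\|\sigma\|\ge R$. So it inherits all the hypotheses. The branch will lie inside the ball, so we may replace $T$ by $T\circ\pi$. All values of $T$ are then bounded by a constant $m$.

*Step 1. Test elements.* For $\eta\in D(h)$ the function

$$G(\sigma,\eta)=\min_{y\in T\sigma}\langle\sigma-\eta,y\rangle+h(\sigma)-h(\eta)$$

is lower semicontinuous in $\sigma$, by (A.5). For each $\sigma$ there is $\eta$ with $G(\sigma,\eta)>0$. Otherwise the minimax theorem would give $y\in T\sigma$ with $-y\in\partial h(\sigma)$.

Let $r(\sigma)$ be the supremum of those $r\le1$ for which some $G(\cdot,\eta)$ is positive on the open ball of centre $\sigma$ and radius $r$. The function $r$ is positive and 1-Lipschitz. Choose $\hat\eta(\sigma)$ which serves for the radius $r(\sigma)/2$. Then

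$$G(\sigma,\hat\eta(\sigma'))>0\quad\text{whenever }\|\sigma-\sigma'\|<r(\sigma)/3.\tag{4.2}$$

*Step 2. Approximate problems.* Let $E_0=\{0\}\subset E_1\subset\cdots$ be finite-dimensional subspaces of $Y^*$, to be chosen below. Put $\kappa=m+1$. For a linear functional $c$ of norm at most $m$, defined at least on $E_n$, set

$$p_n(\sigma,c)=\inf_{\eta\in E_n}\{c(\eta)+\kappa\|\sigma-\eta\|\}.$$

This function is convex and $\kappa$-Lipschitz in $\sigma$. The infimum may be restricted to $\|\eta\|\le2\kappa\|\sigma\|$, so it is Lipschitz in $c$, uniformly for bounded $\sigma$. For $y\in Y$ with $\|y\|\le m$ we have $p_n(\sigma,y)\ge\langle\sigma,y\rangle$, with equality for $\sigma\in E_n$.

Define $p_t$, $t\ge0$, by linear interpolation between integers. Let $z(t,c)$ be the unique minimizer of

$$h(\sigma)+p_t(\sigma,c)+\frac{\|\sigma\|^2}{2(1+t)}.$$

Let $Q_N$ be the closed ball of radius $m$ in $E_N^*$. The map $z$ is norm continuous on $[0,N]\times Q_N$. Indeed, along a convergent sequence of parameters the minimizers are bounded and form a minimizing sequence for the limit functional. They therefore converge weakly to its minimizer, and their norms converge too.

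Put

$$S=\{(t,\sigma):\sigma=z(t,y)\text{ for some }y\in T\sigma\},\qquad S_N=S\cap\{t\le N\}.$$

The mapping $\Phi(t,c)=\{y|_{E_N}:y\in Tz(t,c)\}$ from $[0,N]\times Q_N$ into $2^{Q_N}$ has a closed graph and non-empty convex values. By the theorem of Browder and Mas-Colell [6], [16], for such a mapping the compact set $\{(t,c):c\in\Phi(t,c)\}$ has a connected subset meeting both $t=0$ and $t=N$.

The image of this compact set under $(t,c)\mapsto(t,z(t,c))$ is $S_N$. So $S_N$ is compact. The set $S\cap\{t=0\}$ is a single point, because $p_0$ does not depend on $c$. Consequently $t$ is unbounded on the component $S_*$ of that point in $S$.

The set $S_N$ depends only on $E_0,\dots,E_N$. Once these are chosen, enumerate a countable set $P_N$ containing

- a dense subset of the projection of $S_N$ into $Y^*$;
- the elements $\hat\eta(\sigma)$, for $\sigma$ in a countable dense subset of $E_N$.

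Let $E_{N+1}$ be spanned by $E_N$ and the first $N+1$ elements of each of $P_0,\dots,P_N$. Then the closure $E$ of $\bigcup E_n$ contains the projection of $S$. By (4.2),

$$\forall\sigma\in E\quad\exists\eta\in E\cap D(h)\qquad G(\sigma,\eta)>0.\tag{4.3}$$

*Step 3. The branch.* Let $(t,\sigma)\in S$, with a corresponding $y$. There are $\xi\in\partial h(\sigma)$ and a subgradient $q$ of $p_t(\cdot,y)$ at $\sigma$ such that $\xi+q+J\sigma/(1+t)=0$. For $\eta\in E_n$ with $n\le t$,

$$\langle\sigma-\eta,q\rangle\ge p_t(\sigma,y)-p_t(\eta,y)\ge\langle\sigma-\eta,y\rangle.$$

Hence

$$\langle\sigma-\eta,y+\xi\rangle\le\frac{\|\eta\|^2}{1+t}.$$

Taking $\eta=0$ and using (4.1), we get $\|\sigma\|<R$, and then $\|\xi\|\le\kappa+R$. Thus, for $(t_k,\sigma_k)\in S$ with $t_k\to\infty$,

$$\limsup\langle\sigma_k-\eta,y_k+\xi_k\rangle\le0,\qquad\forall\eta\in E.\tag{4.4}$$

Such a sequence $(\sigma_k)$ has no norm convergent subsequence. For if $\sigma\in E$ were the limit of one, then (4.4), the inequality $h(\sigma_k)-h(\eta)\le\langle\sigma_k-\eta,\xi_k\rangle$ and lower semicontinuity would give $G(\sigma,\eta)\le0$ for all $\eta\in E\cap D(h)$. This contradicts (4.3).

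Let $\Gamma$ be the projection of $S_*$ into $Y^*$. It is bounded, connected and not compact. Each point of $Y^*$ has a closed neighbourhood over which $t$ is bounded on $S$, and this neighbourhood meets $\Gamma$ in a compact set. So $\Gamma$ is a branch.

For every $\sigma\in\Gamma$ fix corresponding $t,y,\xi$ and put $w(\sigma)=y+\xi$. Along an escaping sequence $t\to\infty$, since each $S_N$ is compact. Its weak limit lies in $E$, and (4.4) gives the assertion. ■

The next two lemmas provide the converse.

LEMMA 4.3. *Let $A\colon Y^*\to Y$ be bounded and continuous, and let $A+\partial h$ have a negative branch. Then there are a homeomorphism $\gamma$ of $[0,\infty)$ onto a bounded closed subset of $Y^*$ and a bounded selection $\xi(t)\in\partial h(\gamma(t))$ such that*

$$\limsup\langle\gamma(t_n)-\sigma,A\gamma(t_n)+\xi(t_n)\rangle<0\tag{4.5}$$

*whenever $t_n\to\infty$ and $\gamma(t_n)\rightharpoonup\sigma$.*

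Proof. Let $\Gamma,w$ be as in Definition 4.1, and let $m$ bound $\|w-A\|$ on $\Gamma$. A connected locally compact metric space is a countable union of compact sets. Hence $\Gamma=\bigcup D_n$, where the $D_n$ are compact and each compact subset of $\Gamma$ meets only finitely many of them.

Choose $r_n\in(0,1/n)$ so that the closed $r_n$-neighbourhood of $D_n$ meets $\Gamma$ in a compact set, and so that

$$\|A\eta-A\sigma\|<1/n\quad\text{for }\sigma\in D_n,\ \|\eta-\sigma\|\le r_n.$$

Cover $D_n$ by finitely many open balls centred in $D_n$, of a radius $d_n$ with $3d_n+\sqrt{2md_n}\le r_n$. Join two of these balls if they share a point of $\Gamma$.

The resulting graph is connected and infinite, since $\Gamma$ is connected and not compact. Points of $\Gamma$ taken from infinitely many distinct balls cannot converge: the centres would converge as well, and would give a compact set meeting infinitely many $D_n$. In particular the graph is locally finite. By König's lemma it contains an infinite path of distinct balls.

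Taking common points of consecutive balls, we obtain $c_0,c_1,\ldots\in\Gamma$ without a convergent subsequence. We have $\delta_k=\|c_{k+1}-c_k\|\to0$, and the oscillation of $A$ on the ball of centre $c_k$ and radius $\delta_k+\sqrt{m\delta_k}$ tends to zero.

Put $\zeta_k=w(c_k)-Ac_k\in\partial h(c_k)$. Let $x(t)$ and $\zeta(t)$ interpolate $c_k$ and $\zeta_k$ linearly. In the manner of [5], let $z(t)$ minimize

$$h-\langle\cdot,\zeta(t)\rangle+\tfrac12\|\cdot-x(t)\|^2.$$

As in Lemma 4.2, $z$ is continuous. Moreover,

$$\tilde\xi(t)=\zeta(t)-J(z(t)-x(t))\in\partial h(z(t)).$$

For $t=k+\theta$, $0\le\theta\le1$, average the monotonicity inequalities between $z(t)$ and the points $c_k,c_{k+1}$. This gives

$$\|z(t)-x(t)\|^2\le\theta(1-\theta)\langle c_{k+1}-c_k,\zeta_{k+1}-\zeta_k\rangle\le m\delta_k.$$

Thus, as $t\to\infty$, the point $z(t)$ differs by $o(1)$ from $c_k$ and $c_{k+1}$. Also $Az(t)+\tilde\xi(t)$ differs by $o(1)$ from $(1-\theta)w(c_k)+\theta w(c_{k+1})$. Hence (4.5) holds for $z,\tilde\xi$.

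The path $z$ is proper, so its range is closed and locally compact. The one-point compactification of this range is a Hausdorff continuous image of $[0,\infty]$. It therefore contains an arc from $z(0)$ to the added point. Deleting that point gives $\gamma$. Finally, put $\xi(t)=\tilde\xi(t')$ for any $t'$ with $z(t')=\gamma(t)$, and note that $t'\to\infty$ as $t\to\infty$. ■

LEMMA 4.4. *Under the assumptions of Lemma 4.3 there is a bounded continuous $B\colon Y^*\to Y$ of class $(S)_+$ such that $A+B$ is coercive and $0\notin\operatorname{Range}(A+B+\partial h)$.*

Proof. Take $\gamma,\xi$ from Lemma 4.3, with $\|\xi\|\le m$. Put $\sigma_0=\gamma(0)$, $\lambda(t)=1/(1+t)$ and

$$\Delta(\sigma,\eta,b)=\langle\sigma-\eta,A\sigma+b\rangle+h(\sigma)-h(\eta).$$

To exclude a solution at $\sigma\in D(h)$, it suffices to find $\eta\in D(h)$ with $\Delta(\sigma,\eta,B\sigma)>0$. We construct one field near the ray and another away from it. A large term with values in a four-dimensional space will allow us to pass from one to the other.

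*Step 1. Constants.* Choose a continuous $\delta\colon[0,\infty)\to(0,1]$ such that

$$\|\gamma(t')-\gamma(t)\|+\|A\gamma(t')-A\gamma(t)\|\le\lambda(t)/8\quad\text{for }|t'-t|\le\delta(t).$$

Put $t^-=(t-\delta(t))_+$, and fix $t_0>0$ such that $t^-=0$ for $t\le2t_0$.

The range of $\gamma$ is bounded and not relatively compact. So it contains affinely independent points $\omega_0,\dots,\omega_4$. Let $\omega$ be their barycentre. Choose a four-dimensional subspace $Y_0\subset Y$ paired non-degenerately with the span of the vectors $\omega-\omega_i$. These vectors sum to zero, so there is $\beta>0$ with

$$\max_i\langle\omega-\omega_i,e\rangle\ge\beta\|e\|,\qquad e\in Y_0.\tag{4.6}$$

Let $Z$ be the closed 4-neighbourhood of the ray, and let $m_1$ bound $\|A\|$ on $Z$. Since $h(\sigma)-h(\omega_i)\ge-m\|\sigma-\omega_i\|$, there is $C>0$ such that

$$\Delta(\sigma,\omega_i,b)\ge-C\quad\text{for }\sigma\in Z,\ \|b\|\le m_1+m+1,\ 0\le i\le4.\tag{4.7}$$

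Put $\Lambda=6(C+1)/\beta$.

*Step 2. The four-dimensional term.* On $[t_0,\infty)$ consider the three continuous functions

$$\gamma(t)-\omega,\qquad\gamma(t)-\sigma_0,\qquad\gamma(t)-\gamma(t^-).$$

The last two do not vanish. Given any positive continuous tolerance, there is a continuous $e\colon[t_0,\infty)\to Y_0$ with $1/3\le\|e(t)\|\le1$ which annihilates all three up to that tolerance.

To see this, take a sufficiently fine locally finite partition. At its $k$-th point choose a unit vector $e_k\in Y_0$ annihilating the three values. Choose its sign so that a norming functional of $e_{k-1}$ is non-negative at $e_k$, and interpolate linearly. Then

$$\|(1-\theta)e_{k-1}+\theta e_k\|\ge\max(1-\theta,2\theta-1)\ge1/3.$$

We can therefore choose first $e$, and then a continuous $r$ with $0<r(t)\le\lambda(t)$, so that the following holds whenever $\|\sigma-\gamma(t)\|\le4r(t)$:

$$\|A\sigma-A\gamma(t)\|\le\lambda(t)/8,\tag{4.8}$$

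and, if $t\ge t_0$,

$$|\langle\sigma-\omega,e(t)\rangle|\le\beta/6,\tag{4.9}$$

$$\Lambda|\langle\sigma-\eta,e(t)\rangle|\le\tfrac14\lambda(t)\|\sigma-\eta\|\quad\text{for }\eta\in\{\sigma_0,\gamma(t^-)\}.\tag{4.10}$$

Indeed, a small tolerance makes these inequalities strict at $\sigma=\gamma(t)$. They then persist nearby, uniformly on compact intervals of $t$.

*Step 3. The two fields.* By Tietze's theorem, extend $\gamma^{-1}$ to a continuous function $t\colon Y^*\to[0,\infty)$. Writing $t=t(\sigma)$, define

$$s=\frac{\|\sigma-\gamma(t)\|}{r(t)},\qquad\tau=\big(t+\delta(t)(1-2\min(s,1))\big)_+,\qquad\rho=\gamma(\tau).$$

These are continuous functions of $\sigma$, and $\tau=t^-$ when $s\ge1$.

The map $\rho$ has no fixed point. Off the ray this is clear, and on the ray $s=0$ and $\tau>t$. For each $N$, the distance $\|\sigma-\rho\|$ is bounded away from zero on $\{\tau\le N\}$. Otherwise the compactness of $\gamma([0,N])$ would produce a fixed point.

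Let $\mu$ be the piecewise linear interpolant of $\xi$ on a locally finite partition of $[0,\infty)$. If $\tau'$ is a partition point adjacent to $\tau$, then

$$h(\sigma)-h(\rho)\ge\langle\sigma-\rho,\xi(\tau')\rangle-2m\|\gamma(\tau')-\rho\|.$$

Since $t\le\tau+1$, a sufficiently fine partition gives, for all $\sigma$,

$$h(\sigma)-h(\rho)\ge\langle\sigma-\rho,\mu(\tau)\rangle-\tfrac14\lambda(t)\|\sigma-\rho\|.\tag{4.11}$$

We also require that the lengths of its intervals, and the oscillations of $\gamma$ and $A\gamma$ on them, tend to zero at infinity. Put

$$b_0(\sigma)=\lambda(t)\nu(\sigma-\rho)-A\rho-\mu(\tau),$$

$$b_1(\sigma)=(\|A\sigma\|+m+1)\,\nu(\sigma-\sigma_0)\qquad(\sigma\ne\sigma_0).$$

For $s\le4$, (4.8) and the choice of $\delta$ give $\|A\sigma-A\rho\|\le\lambda(t)/4$. Together with (4.11) this yields

$$\Delta(\sigma,\rho,b_0(\sigma))\ge\tfrac12\lambda(t)\|\sigma-\rho\|\qquad(s\le4).\tag{4.12}$$

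Since $\xi(0)\in\partial h(\sigma_0)$, we also have

$$\Delta(\sigma,\sigma_0,b_1(\sigma))\ge\|\sigma-\sigma_0\|.\tag{4.13}$$

*Step 4. The perturbation.* Take continuous functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that

- $\chi_1=0$ on $[0,2]$ and $\chi_1=1$ on $[3,\infty)$;
- $\chi_2=1$ on $[2,3]$ and $\chi_2=0$ outside $[1,4]$;
- $\chi_3=0$ on $[0,t_0]$ and $\chi_3=1$ on $[2t_0,\infty)$.

Define

$$B\sigma=(1-\chi_1(s))\,b_0(\sigma)+\chi_1(s)\,b_1(\sigma)+\Lambda\chi_2(s)\chi_3(t)\,e(t),$$

where a term with zero coefficient is taken to be zero. The operator $B$ is bounded and continuous. Let $\sigma\in D(h)$. There are four cases.

If $s\le2$, the last term occurs only when $\rho=\gamma(t^-)$. By (4.12) and (4.10), $\Delta(\sigma,\rho,B\sigma)>0$.

If $s\ge3$, then (4.13) and (4.10) give $\Delta(\sigma,\sigma_0,B\sigma)>0$. As $\{s\le3\}$ is bounded, this also shows that $A+B$ is coercive.

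If $2<s<3$ and $t\le2t_0$, then $\rho=\sigma_0$. Hence (4.12), (4.13) and (4.10) give $\Delta(\sigma,\sigma_0,B\sigma)>0$.

If $2<s<3$ and $t>2t_0$, then (4.6) and (4.9) give an $i$ with $\langle\sigma-\omega_i,e(t)\rangle\ge\beta/6$. By (4.7), $\Delta(\sigma,\omega_i,B\sigma)\ge-C+\Lambda\beta/6=1$.

Thus $0\notin\operatorname{Range}(A+B+\partial h)$.

*Step 5. The class $(S)_+$.* Let $\sigma_n\rightharpoonup\sigma$ be escaping. The last term of $B$ has relatively compact range, so it contributes $o(1)$ to $\langle\sigma_n-\sigma,B\sigma_n\rangle$. By (2.2), $\liminf\langle\sigma_n-\sigma,b_1(\sigma_n)\rangle>0$.

It remains to prove the same for $b_0$ when $s(\sigma_n)\le3$. Passing to subsequences, we may assume that $t(\sigma_n)$ is bounded or tends to infinity.

In the first case the corresponding $\rho_n$ and $A\rho_n+\mu(\tau_n)$ are relatively compact, and $\lambda(t(\sigma_n))$ is bounded away from zero. So (2.2) applies.

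In the second case $\sigma_n-\rho_n\to0$ and $\lambda(t(\sigma_n))\to0$. Up to $o(1)$, the number $\langle\sigma_n-\sigma,b_0(\sigma_n)\rangle$ is then a convex combination of the two numbers

$$-\langle\gamma(\tau_n')-\sigma,A\gamma(\tau_n')+\xi(\tau_n')\rangle,$$

where $\tau_n'$ is either partition point adjacent to $\tau_n$. Here $\tau_n'\to\infty$ and $\gamma(\tau_n')\rightharpoonup\sigma$. The lower limit is positive by (4.5). ■

**5. Existence theorems.** We now fix all the data of (3.1).

DEFINITION 5.1. System (3.1) is *stably solvable* if it has a solution with $A+B$ in place of $A$, for every bounded continuous $B\colon Y^*\to Y$ of class $(S)_+$ such that $A+B$ is coercive.

THEOREM 5.2. *Assume* (A.1)–(A.4) *and $D(h)\ne\emptyset$, and let $A$ satisfy* (A.5). *Consider the conditions:*

(i) *system* (3.1) *is stably solvable;*

(ii) *$M$ is maximal monotone, and $A+\partial h$ has no negative branch.*

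*Then* (ii) *implies* (i). *If $A$ is single-valued and continuous, then* (i) *and* (ii) *are equivalent.*

Proof. The mapping $\partial h$ is maximal monotone and contains $M$. So $M$ is maximal if and only if $M=\partial h$.

Assume (ii), and suppose that the system has no solution for some $B$ as in Definition 5.1. Lemma 4.2 applies to $T=A+B$ and gives $\Gamma$ and $w$. Then $w-B$ is a bounded selection of $A+\partial h$. For an escaping sequence $\sigma_n\rightharpoonup\sigma$ in $\Gamma$,

$$\limsup\langle\sigma_n-\sigma,w(\sigma_n)-B\sigma_n\rangle\le-\liminf\langle\sigma_n-\sigma,B\sigma_n\rangle<0.$$

So $\Gamma$ is a negative branch, a contradiction.

Now let $A$ be single-valued and continuous. If there is a negative branch, then (i) fails by Lemma 4.4, since $M\subset\partial h$.

If $M$ is not maximal, choose $\sigma_0,y_0$ with $-y_0\in\partial h(\sigma_0)\setminus M\sigma_0$. Put

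$$B\sigma=y_0-A\sigma_0+\big(\|A\sigma-A\sigma_0\|+\|\sigma-\sigma_0\|\big)\nu(\sigma-\sigma_0),$$

the last term being zero at $\sigma_0$. This operator is bounded and continuous, and it is of class $(S)_+$ by (2.2). Moreover,

$$\langle\sigma-\sigma_0,(A+B)\sigma\rangle+h(\sigma)-h(\sigma_0)\ge\|\sigma-\sigma_0\|^2.$$

Hence $A+B$ is coercive, and only $\sigma_0$ can be the second component of a solution. But $(A+B)\sigma_0=y_0\notin-M\sigma_0$. So (i) fails. ■

COROLLARY 5.3. *Let $A\colon Y^*\to Y$ be bounded and continuous, and let $D(h)\ne\emptyset$. Suppose either that $f$ satisfies the interiority condition in* (2.1), *or that $D(\varphi)\subset K$, $D(\psi)=\Sigma$ and* (3.4) *holds. Then* (3.1) *is stably solvable if and only if $A+\partial h$ has no negative branch.*

Proof. In both cases $M=\partial h$, by (2.1) or by the proof of Theorem 3.2. ■

Remark 5.4. If $L$ is bounded below, then $M=\partial\psi+\partial\alpha$. Thus, for bounded continuous $A$, the maximality assumed in [17], Theorem 5.2, is necessary for stable solvability.

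If $\sigma_n\rightharpoonup\sigma$ and the elements $\xi_n\in\partial h(\sigma_n)$ are bounded, then $\sigma\in D(h)$ and

$$\liminf\langle\sigma_n-\sigma,\xi_n\rangle\ge\liminf h(\sigma_n)-h(\sigma)\ge0.\tag{5.1}$$

So there is no negative branch when $A$ is pseudo-monotone and satisfies (A.5). Taking $B=\varepsilon J(\cdot-\eta_0)$ and letting $\varepsilon\to0$ in the usual way, one recovers [17], Theorem 5.2, for mappings satisfying (A.5).

**6. Examples.** We evaluate the criterion for a continuous medium and for a discrete one.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Take $V=H^1_0(\Omega)$, $Y=L^2(\Omega;\mathbb R^d)$, $L=\nabla$ and $\varphi=0$. Put

$$(A\sigma)(x)=a(\sigma(x)),\qquad\psi(\sigma)=\int_\Omega j(\sigma)\,dx.$$

Here $a$ is continuous with at most linear growth, and $j$ is convex with $|j(s)|\le c(1+|s|^2)$. The system reads

$$-\operatorname{div}\sigma=f,\qquad\nabla u\in a(\sigma)+\partial j(\sigma).$$

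PROPOSITION 6.1. *The following conditions are equivalent:*

(i) *the system is stably solvable for every $f\in V^*$;*

(ii) *it is stably solvable for $f=0$;*

(iii) *$a+\partial j$ is monotone on $\mathbb R^d$.*

Proof. Since $L^*$ is onto, (2.1) applies. It gives $\partial h=\partial\psi+\operatorname{Range}L$ on $D(h)=\{\sigma:L^*\sigma=f\}$.

Assume (iii). Then $A+\partial\psi$ is monotone and everywhere defined. Differences of elements of $D(h)$ annihilate $\operatorname{Range}L$. Hence $\liminf\langle\sigma_n-\sigma,w_n\rangle\ge0$ whenever $\sigma_n\rightharpoonup\sigma$ and $w_n\in A\sigma_n+\partial h(\sigma_n)$. There is no negative branch, and (i) follows. Clearly (i) implies (ii).

If (iii) fails, take $b_i\in a(s_i)+\partial j(s_i)$, $i=0,1$, with $(s_1-s_0)\cdot(b_1-b_0)<0$. We use the classical laminates (cf. [14]). Let $n$ be a unit vector orthogonal to $s_1-s_0$, and let $\chi$ be the 1-periodic extension of the characteristic function of $[0,1/2)\subset[0,1)$. For $t\ge1$ put

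$$\sigma_t(x)=s_0+\chi(t\,x\cdot n)(s_1-s_0),\qquad w_t(x)=b_0+\chi(t\,x\cdot n)(b_1-b_0).$$

Then $\operatorname{div}\sigma_t=0$, and $w_t\in A\sigma_t+\partial h(\sigma_t)$ for $f=0$. The path $\sigma_t$ is continuous in $L^2$. As $t\to\infty$ it converges weakly to $\bar\sigma=(s_0+s_1)/2$, while staying at a fixed positive distance from $\bar\sigma$. So its range is a branch. Finally,

$$\langle\sigma_t-\bar\sigma,w_t\rangle\to\tfrac14|\Omega|\,(s_1-s_0)\cdot(b_1-b_0)<0.$$

The branch is negative, so (ii) fails by Theorem 5.2. ■

In a discrete medium the answer is different. Let $Y=\ell^2$ and $(A\sigma)_i=a(\sigma_i)$. Fix $0<\mu\le1/7$, and define $a$ by $a(0)=0$ and

$$s\,a(s)=(1+\mu)\theta(|s|)-\mu s^2,\qquad\theta(s)=\begin{cases}s^2,&0\le s\le1,\\(2-s)_+,&s\ge1.\end{cases}$$

Thus $a(s)=s$ for $|s|\le1$, and $a(s)=-\mu s$ for $|s|\ge2$. The function $a$ is Lipschitz, say with constant $k$.

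PROPOSITION 6.2. *Let $D(h)\ne\emptyset$ lie in the closed ball of centre $0$ and radius $R$, and let $M$ be maximal monotone. If $R^2\le1+1/\mu$, then* (3.1) *is stably solvable. If $R^2>1+1/\mu$ and $h$ is the indicator function of that ball, then it is not.*

Proof. Let $R^2\le1+1/\mu$, and let $\Gamma\subset D(h)$ be a branch. For $\sigma^n\rightharpoonup\sigma$ in the ball and every $N$,

$$\liminf_n\langle\sigma^n-\sigma,A\sigma^n\rangle\ge\liminf_n\sum_{i>N}\sigma_i^na(\sigma_i^n)-kR\Big(\sum_{i>N}\sigma_i^2\Big)^{1/2}.\tag{6.1}$$

Suppose first that there are $\sigma^n\in\Gamma$ and $i_n\to\infty$ with $|\sigma^n_{i_n}|=1$. A weakly convergent subsequence is escaping. Along it the first sum on the right of (6.1) is eventually at least $1-\mu(R^2-1)\ge0$.

Otherwise, the connectedness of $\Gamma$ shows that $|\sigma_i|<1$ on $\Gamma$ for all large $i$. That sum is then non-negative for large $N$, along any escaping sequence.

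In both cases, letting $N\to\infty$ and using (5.1), we see that $\Gamma$ is not negative.

Now let $R^2>1+1/\mu\ge8$, and let $h$ be the indicator function of the ball. With $(e_n)$ the unit vector basis, the union of the quarter circles

$$\{xe_n+ye_{n+1}:x,y\ge0,\ x^2+y^2=R^2\},\qquad n\ge1,$$

is a branch. Its escaping sequences converge weakly to zero. At each of its points one of $x,y$ is at least $2$, so $\langle\sigma,A\sigma\rangle\le1+\mu-\mu R^2<0$. The branch is negative, with $w=A$. Theorem 5.2 gives both assertions. ■

For $2\le R\le\sqrt{1+1/\mu}$ and $0<\varepsilon<\mu$, Proposition 6.2 gives solutions for the operator $A+\varepsilon I$. This operator is not pseudo-monotone on the ball, as the sequence $2e_n$ shows.
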